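# Neural Parametric Fokker–Planck Equation: Uniform Error Estimates beyond the Logarithmic Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li, Zha and Zhou proved that their parametric Fokker–Planck equation approximates the Fokker–Planck equation in $W_2$, uniformly in time, when the potential is a semiconvex bounded perturbation of a strongly convex function. We determine exactly which smooth semiconvex potentials admit such an estimate. Let $\varepsilon$ measure the projection and initial errors. For regular initial data, the worst-case error tends to zero with $\varepsilon$ if the Gibbs distribution has a Gaussian moment, and is infinite otherwise. It has order $\varepsilon$ if and only if a logarithmic Sobolev inequality holds. If only Talagrand's inequality holds, its exact order is $\varepsilon\sqrt{\log(1/\varepsilon)}$. In $W_1$ and in weighted total variation we obtain the rate $O(\varepsilon)$ from a Poincaré inequality alone, with no assumption on the Hessian.

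## 1. Introduction

We consider the Fokker–Planck equation on $\mathbb R^d$,
$$\partial_t\rho_t=\nabla\cdot(\rho_t\nabla V)+D\Delta\rho_t,\tag{1.1}$$
with $V\in C^2$ and $D>0$. The initial density $\rho_0$ and the Gibbs distribution $\rho_*\propto e^{-V/D}$ are probability densities with finite second moments. We call $V$ *semiconvex* if $\nabla^2V\succeq-LI$ for some $L\ge0$.

### 1.1. The parametric equation and its error

The method of [15] replaces (1.1) by the gradient flow $\theta_t$ of the free energy on a family of pushforward densities $\rho^\theta=T_{\theta\sharp}p$. Write $\sigma_t=\rho^{\theta_t}$. The accuracy is governed by the squared projection error $\delta_0$ of the family and the initial error $E_0=W_2(\sigma_0,\rho_0)$. For fixed $V,D,\rho_0$, define
$$\mathcal E(\varepsilon)=\sup\big\{W_2(\sigma_t,\rho_t):\ t\ge0,\ \sqrt{\delta_0}+E_0\le\varepsilon\big\},\qquad \Lambda=\log(1/\varepsilon).$$
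The supremum runs over all models, as defined in Section 3.1, and their solutions on $[0,\infty)$.

The main theorem of [15], Theorem 5.11, assumes
$$V=U+\phi,\qquad \nabla^2U\succeq KI\succ0,\qquad \phi\in L^\infty,\qquad \nabla^2V\succeq\lambda I.\tag{1.2}$$
It bounds the error by $O(\varepsilon)$ if $\lambda>0$, by $O(\varepsilon\Lambda)$ if $\lambda=0$, and by $O(\varepsilon^\alpha)$ if $\lambda<0$. The exponent $\alpha$ tends to $0$ as $\lambda\to-\infty$.

### 1.2. Sketch of the analysis

Let $H(\cdot|\cdot)$ be the relative entropy and $I(\nu)=\int|\nabla\log(\nu/\rho_*)|^2d\nu$. We replace (1.2) by one of the following conditions, each with some positive constant:

- **(G)** $\int e^{c|x|^2}d\rho_*<\infty$.
- **(P)** $\operatorname{Var}_{\rho_*}(g)\le C\int|\nabla g|^2d\rho_*$ for all $g$.
- **(T)** $W_2^2(\nu,\rho_*)\le CH(\nu|\rho_*)$ for all $\nu$.
- **(LS)** $H(\nu|\rho_*)\le\frac D{2\mu}I(\nu)$ for all $\nu$.

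Condition (1.2) implies (LS), which implies (T), which implies both (G) and (P) [2, 19].

Call $\rho_0$ *regular* if $f_0=\rho_0/\rho_*$ is positive and $0\ne f_0-1\in C_c^\infty$. For smooth semiconvex $V$ and regular $\rho_0$, Theorems 4.3 and 5.1 give the following as $\varepsilon\to0$.

| Gibbs distribution | Worst-case error over all times |
|---|---|
| (LS) | $\mathcal E(\varepsilon)\asymp\varepsilon$ |
| (T), but not (LS) | $\mathcal E(\varepsilon)\asymp\varepsilon\Lambda^{1/2}$ |
| (G) and (P), but not (T) | $c\,\varepsilon\Lambda^{1/2}\le\mathcal E(\varepsilon)\le C\varepsilon\Lambda^{3/4}$ |
| (G) | $\mathcal E(\varepsilon)\to0$ |
| not (G) | $\mathcal E(\varepsilon)=\infty$ for every $\varepsilon>0$ |

The upper bounds hold for wider classes of initial data. In addition, Theorem 4.1 gives the linear rate in $W_1$ and in weighted total variation under (P), without semiconvexity.

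### 1.3. Literature review

Finite-time entropy bounds in terms of a velocity residual appear in [5, 6], and [13] extends the analysis of [15] to other energies. Time-uniform comparisons of two evolving laws are obtained in [14, 18] from logarithmic Sobolev inequalities along the flow.

Another route is Wasserstein contraction under negative curvature [17, 24]. The strongest result we know is due to Lu [16]: exponential contraction in every $W_p$ for semiconvex potentials that are dissipative at large distances. It already yields $\mathcal E(\varepsilon)=O(\varepsilon)$ under (1.2); see Remark 4.5. Its hypotheses imply (LS).

Our main contributions are the estimates without (LS) and the matching lower bounds. No argument that uses only the size of the residual can give such $W_2$ estimates (Remark 5.3). The additional input is that the parametric flow dissipates the free energy exactly. The idea of comparing both solutions with $\rho_*$ at late times is taken from [15].

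### 1.4. Organization of this paper

Section 2 collects known inequalities. Section 3 describes the parametric equation. Section 4 proves the error estimates, and Section 5 proves the lower bounds. Auxiliary proofs are in the appendices.

## 2. Background on the Fokker–Planck equation

Let $P_t$ be the Markov semigroup generated by $\mathcal L=D\Delta-\nabla V\cdot\nabla$. It is conservative, symmetric and ergodic in $L^2(\rho_*)$. The solution of (1.1) is $\rho_t=\rho_0P_t=f_t\rho_*$, where $f_t=P_tf_0$.

We write $\|\cdot\|_q$ for the norm of $L^q(\rho_*)$ and $m(\nu)=\int|x|^2d\nu$. Constants $c,C$ may depend on $V,D,\rho_0$ and on the weight in Theorem 4.1. They never depend on $t$, $\varepsilon$ or the model. We often use
$$H(\beta|\alpha)=\sup_{\psi\text{ bounded}}\Big\{\int\psi\,d\beta-\log\int e^\psi d\alpha\Big\}.\tag{2.1}$$

### 2.1. Consequences of semiconvexity

If $\nabla^2V\succeq-LI$, the following hold [2, 19, 22], with $g>0$ in (2.3) and (2.4):
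$$|\nabla P_tg|\le e^{Lt}P_t|\nabla g|,\qquad W_2(\alpha P_t,\beta P_t)\le e^{Lt}W_2(\alpha,\beta),\qquad I(\nu P_t)\le e^{2Lt}I(\nu),\tag{2.2}$$
$$P_t(g\log g)-P_tg\log P_tg\le Dte^{2Lt}P_t(|\nabla g|^2/g),\tag{2.3}$$
$$(P_1g(x))^q\le P_1(g^q)(y)\exp\big(\tfrac{Cq}{q-1}|x-y|^2\big)\qquad(q>1),\tag{2.4}$$
$$H(\nu|\rho_*)\le W_2(\nu,\rho_*)\sqrt{I(\nu)}+\tfrac L{2D}W_2^2(\nu,\rho_*).\tag{2.5}$$

### 2.2. Functional inequalities

**(F1)** If a density $\alpha$ satisfies $\operatorname{Ent}_\alpha g\le A\int|\nabla g|^2/g\,d\alpha$, then $W_2^2(\cdot,\alpha)\le4AH(\cdot|\alpha)$ [3, 19]. The latter is equivalent to $4A\log\int e^{Q\varphi/4A}d\alpha\le\int\varphi\,d\alpha$ for bounded continuous $\varphi$, where $Q\varphi(x)=\inf_y\{\varphi(y)+|x-y|^2\}$ [4].

**(F2)** Conditions (P) and (T) pass from $\rho_*$ to $f\rho_*$ if $A^{-1}\le f\le A$. The constants change by factors depending only on $A$ [2, 12].

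**(F3)** A Poincaré inequality for $\alpha$ implies that the optimal transport cost from any $\beta$ to $\alpha$, for the cost $\min(|x-y|,|x-y|^2)$, is at most $CH(\beta|\alpha)$. Here $C$ depends only on the Poincaré constant [3].

**(F4)** Under (P), $e^{c|x|}\in L^1(\rho_*)$ for some $c>0$ [2]. Interpolating the $L^2$ decay gives $\|P_tg-\int g\,d\rho_*\|_q\le2e^{-c_qt}\|g\|_q$ for $1<q<\infty$.

**(F5)** Under (G), $W_2(\nu,\rho_*)\le C\big(H(\nu|\rho_*)^{1/2}+H(\nu|\rho_*)^{1/4}\big)$ [7]. Moreover, $W_k^k(\alpha,\beta)\le2^{k-1}\int|x|^k\,d|\alpha-\beta|$ for $k\ge1$ and any $\alpha,\beta$ [21, Theorem 6.15].

**(F6)** Assume (LS) and $e^{2\mu t}\ge\frac{q-1}{q_0-1}$. Then $\|P_tg\|_q\le\|g\|_{q_0}$ if $1<q_0<q$, and $\|P_tg\|_q\ge\|g\|_{q_0}$ if $q<q_0<1$ and $g>0$ [2, 3]. The spectral gap is at least $\mu$.

**(F7)** If $H(\nu|\rho_*)\le C(1+I(\nu))$ for all probability densities $\nu=g^2\rho_*$ with $g\in C_c^\infty$, then (LS) holds [23, Corollary 1.3].

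## 3. Parametric Fokker–Planck equation

### 3.1. Models

We use the setting of [15, Section 3]. A *model* consists of an open convex set $\Theta\subset\mathbb R^n$, a positive density $p$ with finite second moment, and diffeomorphisms $T_\theta\in L^2(p)$ that are $C^2$ in $(\theta,x)$. Locally in $\theta$, $|\partial_\theta T_\theta|$ is dominated by a function in $L^2(p)$.

Put $v_\theta=-D\nabla\log(\rho^\theta/\rho_*)$ and $\mathcal H(\theta)=DH(\rho^\theta|\rho_*)$. Let $e_i$ be the projection of $\partial_{\theta_i}T_\theta\circ T_\theta^{-1}$ onto the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$ in $L^2(\rho^\theta)$. As in [15], we require that $G_{ij}=\langle e_i,e_j\rangle$ be positive definite, that $v_\theta\in L^2(\rho^\theta)$, and that $\mathcal H$ be $C^1$ with $\partial_i\mathcal H=-\langle v_\theta,e_i\rangle$.

Let $\Pi_\theta$ be the projection onto the span of the $e_i$. The parametric equation and its projection error are
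$$\dot\theta=-G(\theta)^{-1}\nabla\mathcal H(\theta),\qquad \delta_0=\sup_{\theta\in\Theta}\|v_\theta-\Pi_\theta v_\theta\|^2_{L^2(\rho^\theta)}.$$
The curve $\sigma_t$ has velocity $\Pi_{\theta_t}v_{\theta_t}$. Hence, in the sense of distributions,
$$\partial_t\sigma_t=\nabla\cdot(\sigma_t\nabla V)+D\Delta\sigma_t-\nabla\cdot(\sigma_tr_t),\qquad\int|r_t|^2d\sigma_t\le\delta_0.\tag{3.1}$$
Since $\frac d{dt}\mathcal H(\theta_t)=-\|\Pi_{\theta_t}v_{\theta_t}\|^2$, we also have
$$t\mapsto H(\sigma_t|\rho_*)\ \text{ is nonincreasing.}\tag{3.2}$$
Our upper bounds use only (3.1) and (3.2). They therefore also hold with the a posteriori quantity $\delta_1$ of [15] in place of $\delta_0$.

### 3.2. Estimates on finite time intervals

The next lemma is proved in Appendix A. Parts (i) and (ii) are versions of estimates in [5, 6] and [15].

**Lemma 3.1.** *Let $\sigma_t$ be a weakly continuous curve of probability measures satisfying (3.1), let $\alpha$ be a probability measure, and let $s,u\ge0$. Then:*

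*(i) $H(\sigma_{s+u}|\alpha P_u)\le H(\sigma_s|\alpha)+\delta_0u/(4D)$.*

*If $V$ is semiconvex, then also:*

*(ii) $W_2(\sigma_{s+u},\alpha P_u)\le e^{Lu}\big(W_2(\sigma_s,\alpha)+u\sqrt{\delta_0}\big)$.*

*(iii) $H(\sigma_{s+1}|\alpha P_1)\le C\big(W_2^2(\sigma_s,\alpha)+\delta_0\big)$.*

*(iv) If (G) holds and $\int e^{c|x|^2}d\rho_0<\infty$ for some $c>0$, then $f_1\in L^{1+a}(\rho_*)$ for some $a>0$.*

### 3.3. One-parameter models

**Lemma 3.2.** *Let $V$ be smooth, and let $\rho^\theta=F_\theta\rho_*$ be probability densities indexed by an open interval. Suppose that $0\not\equiv\partial_\theta\rho^\theta=-\nabla\cdot(\rho_*J_\theta)$ for each $\theta$. Suppose also that $F,J$ are smooth and that $F,1/F,\nabla F,J$ are bounded in $x$, locally uniformly in $\theta$. Then $(\rho^\theta)$ comes from a model, and the parametric equation is $\dot\theta=\langle v_\theta,e_\theta\rangle/\|e_\theta\|^2$, with continuous right-hand side.*

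*Proof.* Fix $\theta_1$ and take $p=\rho^{\theta_1}$. Let $T_\theta$ be the flow of the bounded smooth field $J/F$ with $T_{\theta_1}=\mathrm{Id}$. These are smooth diffeomorphisms with $T_{\theta\sharp}p=\rho^\theta$, and $\partial_\theta T_\theta$ is bounded.

Integration by parts with cutoffs gives $\mathcal H'=D\int\nabla\log F\cdot J\,d\rho_*$. Since $\log F$ and its gradient are bounded, $v_\theta$ lies in the closure of the compactly supported gradients. Thus $\mathcal H'=-\langle v_\theta,e_\theta\rangle$. We have $e_\theta\ne0$ because $\partial_\theta\rho^\theta\not\equiv0$.

Finally, the equations defining the projections give, locally in $\theta$,
$$\|e_{\theta'}-e_\theta\|_2\lesssim\|J_{\theta'}-J_\theta\|_2+\|(F_{\theta'}-F_\theta)e_\theta\|_2.$$
Continuity follows by dominated convergence. ∎

For a curve $\beta_\theta$ of finite positive measures, define its *defect* at $\theta$ as the least $A$ such that
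$$\Big|\frac d{d\theta}\int\varphi\,d\beta_\theta-\int\mathcal L\varphi\,d\beta_\theta\Big|^2\le A\int|\nabla\varphi|^2d\beta_\theta\qquad\text{for all }\varphi\in C_c^\infty.$$
The defect is positively homogeneous in the curve, and it is subadditive by the Cauchy–Schwarz inequality. It vanishes for solutions of (1.1). For a constant curve $\nu$ it is at most $D^2I(\nu)$. In Lemma 3.2 it equals $\|e_\theta-v_\theta\|^2$, so it bounds $\|v_\theta-\Pi_\theta v_\theta\|^2$.

## 4. Error estimations

### 4.1. Linear error under a Poincaré inequality

No assumption on $\nabla^2V$ is made in this subsection.

**Theorem 4.1 (Weighted error).** *Assume (P) and $f_0\in L^{1+a}(\rho_*)$ for some $a>0$. Let $w\ge1$ satisfy $\int e^{cw}d\rho_*<\infty$ for some $c>0$. If $\delta_0+H(\sigma_0|\rho_0)\le\varepsilon^2$ and $\varepsilon\le1/e$, then*
$$\sup_{t\ge0}\int w\,|\sigma_t-\rho_t|\,dx\le C\varepsilon.$$
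*In particular, $\sup_tW_1(\sigma_t,\rho_t)\le C\varepsilon$. If (G) also holds, then $\sup_tW_2(\sigma_t,\rho_t)\le C\varepsilon^{1/2}$.*

The proof starts from an entropy bound that loses a logarithm.

**Lemma 4.2.** *Under these assumptions there are $T=C\Lambda$ and $\eta=C\varepsilon^2\Lambda$ such that*
$$H(\sigma_t|\rho_t)\le\eta\quad(t\le2T),\qquad H(\sigma_t|\rho_*)+H(\rho_t|\rho_*)+\|f_t-1\|_{1+a}\le\eta\quad(t\ge T).$$

*Proof.* By (F4), choose $T=C\Lambda$ so that $\|f_t-1\|_{1+a}\le\varepsilon^2$ for $t\ge T$. The first bound is Lemma 3.1(i).

Let $q=(1+a)/a$. Applying (2.1) to truncations of $a\log f_T$ gives, for any $\beta$,
$$H(\beta|\rho_*)\le q\big(H(\beta|\rho_T)+\log\|f_T\|_{1+a}\big).$$
Taking $\beta=\sigma_T$ and $\beta=\rho_T$ proves the second bound at time $T$. It persists by (3.2) and the monotonicity of $H(\rho_t|\rho_*)$. ∎

*Proof of Theorem 4.1.* We remove the logarithm by a telescoping argument of the kind used for weak errors in [20]. Fix $t$. Choose a length $u$ and an exact solution $\alpha_s$ on $[t-u,t]$ as follows:

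- If $t\le2T$, let $u=t$ and $\alpha_s=\rho_s$.
- If $t>2T$, let $u=T$ and $\alpha_s=\rho_*$.

In both cases $H(\sigma_s|\alpha_s)\le\eta$ and $\|\alpha_s/\rho_*\|_{1+a}\le C$ on this interval. Hölder's inequality gives $\int w|\rho_t-\alpha_t|\le\|w\|_q\,\eta$. It therefore suffices to compare $\sigma_t$ with $\alpha_t$.

*Truncation.* By Hölder's inequality, $\int e^{c'w}d\alpha_t\le C$ with $c'=c/q$. Take $M=C\Lambda\ge1$ with $C$ large. If $H(\beta|\alpha_t)\le\eta$, then (2.1) gives
$$c'\int(w-M)_+\,d\beta\le\eta+\log(1+Ce^{-c'M})\le C\eta.\tag{4.1}$$
Since $\eta\le C\varepsilon$, it remains to bound $\int\varphi\,d(\sigma_t-\alpha_t)$ for $|\varphi|\le\min(w,M)$.

*Decay of the test function.* The inequality $\int(\sqrt\beta-\sqrt{\beta'})^2\le H(\beta|\beta')$ implies
$$\Big|\int\psi\,d(\beta-\beta')\Big|\le\sqrt{H(\beta|\beta')}\,\big(\|\psi\|_{L^2(\beta)}+\|\psi\|_{L^2(\beta')}\big)\tag{4.2}$$
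and
$$\|\psi\|_{L^2(\beta)}\le\|\psi\|_{L^2(\beta')}+\|\psi\|_\infty\sqrt{H(\beta|\beta')}.$$
Put $\varphi_k=P_k\varphi-\int\varphi\,d\rho_*$. By Hölder's inequality and (F4),
$$\|\varphi_k\|_{L^2(\alpha_s)}\le C\|\varphi_k\|_{2q}\le Ce^{-ck}\|w\|_{2q}.$$
Consequently
$$\|\varphi_k\|_{L^2(\beta)}\le Ce^{-ck}+2M\sqrt\eta\qquad\text{whenever }H(\beta|\alpha_s)\le\eta.\tag{4.3}$$

*Telescoping.* Let $k_j=\min(j,u)$. Then
$$\int\varphi\,d(\sigma_t-\alpha_t)=\sum_{0\le j<u}\int\varphi_j\,d\big(\sigma_{t-j}-\sigma_{t-k_{j+1}}P_{k_{j+1}-j}\big)+\int\varphi_u\,d(\sigma_{t-u}-\alpha_{t-u}).$$
In the $j$th summand, the first measure has entropy at most $\varepsilon^2/(4D)$ relative to the second, by Lemma 3.1(i). Both have entropy at most $\eta$ relative to $\alpha_{t-j}$, because Markov kernels do not increase relative entropy. By (4.2) and (4.3), the sum is bounded in absolute value by
$$C\varepsilon\sum_{0\le j<2T}\big(e^{-cj}+M\sqrt\eta\big)\le C\varepsilon\big(1+\varepsilon\Lambda^{5/2}\big)\le C\varepsilon.$$

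If $t\le2T$, the last term is bounded by $C\varepsilon(1+M\sqrt\eta)$, since $H(\sigma_0|\rho_0)\le\varepsilon^2$. If $t>2T$, it is bounded by $C\sqrt\eta\,(e^{-cT}+M\sqrt\eta)$. Both bounds are $O(\varepsilon)$.

For the Wasserstein statements, take $w=1+|x|$ and $w=1+|x|^2$, and use (F4) and (F5). ∎

### 4.2. Wasserstein error estimations

**Theorem 4.3 (Main theorem on the uniform error).** *Let $V$ be semiconvex and assume (G). As $\varepsilon\to0$:*

*(a) $\mathcal E(\varepsilon)\to0$ for every $\rho_0$ with finite second moment.*

*(b) If $\log f_0$ is bounded, then $\mathcal E(\varepsilon)=O(\varepsilon\Lambda^{3/4})$ under (P), and $\mathcal E(\varepsilon)=O(\varepsilon\Lambda^{1/2})$ under (T).*

*(c) If $\int e^{c|x|^2}d\rho_0<\infty$ for some $c>0$, then $\mathcal E(\varepsilon)=O(\varepsilon^{1/2})$ under (P), and $\mathcal E(\varepsilon)=O(\varepsilon)$ under (LS).*

The last assertion needs the following lemma, proved in Appendix B.

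**Lemma 4.4.** *Let $V$ be semiconvex and assume (LS). Put $\tau=4/\mu$. If $\|f_s\|_2^2\le2$, then*
$$H(\sigma_{s+\tau}|\rho_{s+\tau})\le\tfrac12H(\sigma_s|\rho_s)+\frac{\delta_0\tau}{2D},\qquad W_2^2(\cdot,\rho_{s+\tau})\le12D\tau e^{2L\tau}H(\cdot|\rho_{s+\tau}).$$

*Proof of Theorem 4.3.* On every fixed time interval the error is $O(\varepsilon)$, by Lemma 3.1(ii). By Lemma 3.1(iii), $H(\sigma_1|\rho_1)\le C\varepsilon^2$. We may thus apply Section 4.1 with time $1$ as the initial time and $C\varepsilon$ in place of $\varepsilon$.

(a) Lemma 3.1(iii), applied to the exact solution, gives $H(\rho_1|\rho_*)<\infty$. By ergodicity $f_t\to1$ in $L^1(\rho_*)$. The bounds
$$-1\le f_t\log f_t\le P_{t-1}(f_1\log_+f_1)$$
give uniform integrability, so $H(\rho_t|\rho_*)\to0$. By (F5), $W_2(\rho_t,\rho_*)\to0$.

Fix $S>0$. By (3.2) and Lemma 3.1(ii),(iii), for all $t\ge S+1$,
$$H(\sigma_t|\rho_*)\le H(\sigma_{S+1}|\rho_*)\le C\big(W_2(\rho_S,\rho_*)+(1+S)e^{LS}\varepsilon\big)^2.$$
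Apply (F5) and the triangle inequality through $\rho_*$. Letting $\varepsilon\to0$ and then $S\to\infty$ proves (a).

(b) Take $\alpha_t$ from the proof of Theorem 4.1. Both $\beta=\sigma_t$ and $\beta=\rho_t$ satisfy $H(\beta|\alpha_t)\le\eta$. Moreover, $\log(\alpha_t/\rho_*)$ is bounded uniformly in $t$. Under (T), (F2) gives $W_2^2(\beta,\alpha_t)\le C\eta$, which is the claim.

Under (P), use the pointwise inequality
$$|x-y|^2\le2\sqrt M\min(|x-y|,|x-y|^2)+2(|x|^2-M)_++2(|y|^2-M)_+.$$
By (F2), (F3) and (4.1) with $w=1+|x|^2$, it gives
$$W_2^2(\beta,\alpha_t)\le C\sqrt M\,\eta\le C\varepsilon^2\Lambda^{3/2}.$$

(c) By Lemma 3.1(iv), $f_1\in L^{1+a}(\rho_*)$. Under (P), apply Theorem 4.1.

Under (LS), (F6) gives $t_1\ge1$ such that $\|f_s\|_2^2\le2$ for all $s\ge t_1$. Lemma 3.1(i) gives $H(\sigma_t|\rho_t)\le C\varepsilon^2$ on $[1,t_1+\tau]$. The first inequality of Lemma 4.4 extends this bound to all $t\ge1$. The second converts it into a $W_2$ bound for $t\ge t_1+\tau$. ∎

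**Remark 4.5.** Assume (1.2), put $L=\max(-\lambda,0)$, and let $R=|x-y|\ge1$. Comparing the increments of $V$ over the first and last unit subintervals of $[x,y]$ gives
$$\langle\nabla V(x)-\nabla V(y),x-y\rangle\ge R\big(K(R-1)-2\operatorname{osc}\phi-L\big).$$
By [16, Theorem 2.13], some $P_\tau$ then contracts $W_2$ by the factor $1/2$. Iterating Lemma 3.1(ii) gives $\mathcal E(\varepsilon)=O(\varepsilon)$ for every $\rho_0$. The linear rate in Theorem 4.3(c) assumes no such dissipativity, but it requires a Gaussian moment of $\rho_0$.

## 5. Lower bounds and examples

### 5.1. Optimality of the error estimates

**Theorem 5.1 (Lower bounds).** *Let $V$ be smooth and semiconvex, and let $\rho_0$ be regular.*

*(a) $\mathcal E(\varepsilon)\ge\varepsilon$ for all small $\varepsilon$.*

*(b) If (LS) fails, then $\mathcal E(\varepsilon)\ge c\,\varepsilon\Lambda^{1/2}$ for all small $\varepsilon$.*

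*(c) If (G) fails, then $\mathcal E(\varepsilon)=\infty$ for all $\varepsilon>0$.*

*One-parameter models suffice. In (b) and (c), $E_0$ can be taken arbitrarily small.*

Let $\mathcal N$ be the set of probability densities $g^2\rho_*$ with $g\in C_c^\infty$, and fix $\omega\in\mathcal N$. The models will move a small mass from $\omega$ to a distant density supplied by the next lemma.

**Lemma 5.2.** *If (LS) fails, there are $\nu_n\in\mathcal N$ with $(1+I(\nu_n))/m(\nu_n)\to0$. If (G) fails, one can also arrange that $H(\nu_n|\rho_*)/m(\nu_n)\to0$.*

*Proof.* The first part follows an argument of [9]. If $m\le C(1+I)$ on $\mathcal N$, then (2.5) gives $H(\nu|\rho_*)\le C(1+I(\nu))$ on $\mathcal N$. So (LS) holds by (F7).

If (G) fails, take $b>0$ and $\nu=Z^{-1}e^{b\min(|x|^2,k)}\rho_*$. Then
$$0\le H(\nu|\rho_*)\le b\,m(\nu)-\log Z,\qquad I(\nu)\le4b^2m(\nu).$$
As $k\to\infty$ we have $Z\to\infty$, and hence $m(\nu)\to\infty$. The function $\sqrt{\nu/\rho_*}$ is bounded and Lipschitz. Cutting it off and mollifying therefore approximates $m$, $H$ and $I$ within $\mathcal N$. Now let $b\to0$. ∎

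*Proof of Theorem 5.1(a).* By (2.2) and Lemma 3.2, $\rho^\theta=\rho_0P_\theta$, $\theta>0$, is a model with $\delta_0=0$. Its initial error takes every small positive value as $\theta_0$ varies. ∎

*Proof of Theorem 5.1(b).* Let $\nu\in\mathcal N$ and $T\ge1$, and put
$$N=1+I(\nu)+m(\nu)/T.$$
Constants in this proof do not depend on $\nu$ or $T$.

*Step 1: a path from $\omega$ to $\nu P_1$.* Let $X\sim\nu$ and $Y\sim\omega$ be independent. For $0\le\theta\le1$, let $\gamma_\theta$ be the density of $Z_\theta=(1-\theta)Y+\theta X$. Then $\partial_\theta\gamma_\theta=-\nabla\cdot j_\theta$, where $\int\xi\cdot j_\theta\,dx=\mathbb E[\xi(Z_\theta)\cdot(X-Y)]$. Both $\gamma$ and $j$ are smooth with compact support.

Define $\beta_\theta=\gamma_\theta P_\theta$ on $[0,1]$. Extend it by $\omega$ for $\theta<0$ and by $\nu P_1$ for $\theta>1$. On $(0,1)$,
$$\frac d{d\theta}\int\varphi\,d\beta_\theta-\int\mathcal L\varphi\,d\beta_\theta=\mathbb E\big[\nabla P_\theta\varphi(Z_\theta)\cdot(X-Y)\big].$$
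By (2.2), the defect is at most $e^{2L}\mathbb E|X-Y|^2\le C(1+m(\nu))$ on $(0,1)$. Outside $[0,1]$ it is at most $C(1+I(\nu))$.

*Step 2: spreading the defect over time.* Let $\zeta\in C_c^\infty(0,T)$ be a probability density with $\zeta\le2/T$, and put $\bar\beta_\theta=\int\zeta(u)\beta_{\theta-u}\,du$. By subadditivity, $\bar\beta$ has defect at most $CN$. Also $\bar\beta_0=\omega$, and $\bar\beta_\theta=\nu P_1$ for $\theta\ge T+1$.

Choose a smooth function $\kappa$ with $0\le\kappa'\le1$, such that $\kappa=0$ on $(-\infty,T+1]$ and $\kappa'=1$ on $[T+2,\infty)$. For small $s>0$, set
$$\rho^\theta=(\rho_0-s\omega)P_\theta+s\,\bar\beta_\theta P_{\kappa(\theta)},\qquad\theta>0.\tag{5.1}$$
For $\theta\ge T+1$, its defect is at most $s(1-\kappa')^2D^2I(\nu P_{1+\kappa})$. Hence the defect is at most $C_0sN$ everywhere, for some $C_0\ge1$, and it vanishes for $\theta\ge T+2$. Take
$$s=\frac{\varepsilon^2}{4C_0N}.$$
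Then the defect is at most $\varepsilon^2/4$ and $s\le\varepsilon^2$. For small $\varepsilon$ we have $\rho_0-s\omega\ge\rho_0/2$.

*Step 3: the curve is a model, and its flow moves forward.* By (2.2), $F=\rho^\theta/\rho_*$, $1/F$ and $\nabla F$ are bounded locally in $\theta$. To find the flux, note that $\beta_\theta-\omega=-\nabla\cdot(\rho_*K_\theta)$, where
$$K_\theta=\rho_*^{-1}\int_0^\theta j_u\,du-D\int_0^\theta\nabla P_u(\gamma_\theta/\rho_*)\,du$$
on $[0,1]$, and $K$ is extended by its endpoint values. The flux of (5.1) is therefore
$$J_\theta=-D\nabla P_\theta(f_0-s\omega/\rho_*)+s(\zeta'*K)_\theta-sD\kappa'(\theta)\nabla P_{1+\kappa(\theta)}(\nu/\rho_*).$$
It is smooth, and bounded on bounded parameter intervals.

Since $f_0$ is not constant, the spectral theorem gives $-\int\mathcal Lf_0\,P_\theta f_0\,d\rho_*\ge ce^{-C\theta}$. Also $\int|\rho^\theta-\rho_0P_\theta|\le2s$. Hence
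$$\|\nabla f_0\|_\infty\|v_\theta\|\ge\Big|\int\mathcal Lf_0\,d\rho^\theta\Big|\ge ce^{-C\theta}-C\varepsilon^2.$$
Take $T=c_1\Lambda$ with $c_1$ small. For small $\varepsilon$ we obtain $\|v_\theta\|\ge\varepsilon$ on $(0,T+2]$. For larger $\theta$ we have $e_\theta=v_\theta$, and $v_\theta\ne0$ because $P_t$ is injective.

Thus $v_\theta\ne0$ and $\|e_\theta-v_\theta\|\le\frac12\|v_\theta\|$ for all $\theta>0$. Lemma 3.2 gives a model with $\sqrt{\delta_0}\le\varepsilon/2$ and $\frac29\le\dot\theta\le2$. Start it at $\theta_0>0$ so small that $E_0\le\varepsilon/2$. The solution is global and reaches $\theta=T+1$ at some time $t$. At that time $\sigma_t\ge s\,\nu P_1$.

*Step 4: the error.* The constant curve $\nu$ satisfies (3.1) with $D^2I(\nu)$ in place of $\delta_0$. Lemma 3.1(ii) therefore gives $W_2(\nu,\nu P_1)\le C\sqrt{I(\nu)}$.

The function $\psi_R=(|x|-R)_+$ is 1-Lipschitz, and $\rho_t\le C\rho_*$. Hence
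$$\mathcal E(\varepsilon)\ge\|\psi_R\|_{L^2(\sigma_t)}-\|\psi_R\|_{L^2(\rho_t)}\ge\sqrt s\Big(\sqrt{m(\nu)}-R-C\sqrt{I(\nu)}\Big)-C\|\psi_R\|_2.$$
Take $\nu=\nu_n$ from Lemma 5.2. As $n\to\infty$,
$$s\,m(\nu_n)\to\frac{\varepsilon^2T}{4C_0},\qquad s\,(1+I(\nu_n))\to0.$$
Letting $R\to\infty$ afterwards gives $\mathcal E(\varepsilon)\ge\varepsilon\sqrt{c_1\Lambda/(4C_0)}$. ∎

*Proof of Theorem 5.1(c).* The squared projection error at $\theta$ is at most $\|v_\theta\|^2=D^2I(\rho^\theta)$, whatever the tangent direction. We follow the exact solution until $I$ is small, and then descend in entropy along another path.

Fix $\varepsilon,M>0$, and fix $a_+>1$ with $1+a_+(\min f_0-1)>0$. With $\nu_n$ from the second part of Lemma 5.2, put $s=M/m(\nu_n)$ and
$$\varrho(u,a,b)=\rho_*+a(\rho_u-\rho_*)+b(\nu_n-\omega),\qquad 0\le a\le a_+,\quad0\le b\le2s.$$
For large $n$ we have $\varrho-b\nu_n\ge c\rho_*$. Subadditivity of the Fisher information then gives
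$$I(\varrho)\le C\big(\|\nabla f_u\|_2^2+b^2\big)+bI(\nu_n).$$
By the spectral theorem, $\|\nabla f_u\|_2\to0$. We may therefore fix $u_1>1$ so that $D^2I(\varrho)\le\varepsilon^2/4$ for all $u\ge u_1-1$ and all large $n$.

Let $h=H(\rho_{u_1}|\rho_*)>0$ and $\Phi(a,b)=H(\varrho(u_1,a,b)|\rho_*)$. Convexity gives
$$\Phi(0,b)\le Cb+bH(\nu_n|\rho_*),\qquad\Phi(a_+,0)\ge a_+h.$$
Entropy is lower semicontinuous in total variation, and $s\to0$. Hence, for large $n$,
$$\Phi(0,b)<h/2\quad\text{and}\quad\Phi(a_+,b)>h\qquad(0\le b\le2s).$$
Since $\Phi$ is smooth and convex in $a$, the equation
$$\Phi(a,b)=\tfrac h2\big(1+(1-b/s)^2\big)$$
has a unique root $a(b)\in(0,a_+)$, and $\partial_a\Phi>0$ there. So $a(b)$ is smooth, and $a(0)=1$.

Consider the path $(u,1,0)$ for $0<u\le u_1$, followed by $(u_1,a(b),b)$ for $0\le b<2s$. The entropy has strictly negative one-sided derivatives at the corner. Mollifying the path in a small neighborhood of the corner preserves this sign and keeps $b\ge0$. We obtain a smooth curve $\rho^\theta$ with $\mathcal H'<0$ before $b=s$ and $\mathcal H'>0$ after it.

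We check that $\partial_\theta\rho^\theta\not\equiv0$ also at $b=s$. Otherwise $\nu_n-\omega=k(\rho_{u_1}-\rho_*)$ with $|k|\le2/\|f_{u_1}-1\|_1$. This is impossible for large $n$, because $m(\nu_n)\to\infty$.

The functions $\rho_0-\rho_*$ and $\nu_n-\omega$ belong to $C_c^\infty$ and have integral zero, so they are divergences of $C_c^\infty$ fields. Moreover, $\rho_u-\rho_0=D\nabla\cdot(\rho_*\int_0^u\nabla f_z\,dz)$. By (2.2), Lemma 3.2 applies.

The projection error vanishes on the first leg and is at most $\varepsilon/2$ elsewhere. Start close enough to $u=0$ that $E_0\le\varepsilon/2$. The solution is global and converges to the point $b=s$. Hence $\liminf_{t\to\infty}m(\sigma_t)\ge s\,m(\nu_n)=M$, while $m(\rho_t)\le C$. Since $M$ is arbitrary, $\mathcal E(\varepsilon)=\infty$. ∎

**Remark 5.3.** For fixed small $\varepsilon$ and every $T$, the curve (5.1), with $\theta$ read as time, starts at $\rho_0$ and satisfies (3.1) with $\delta_0=\varepsilon^2/4$. If (LS) fails, Step 4 shows that its distance from the exact solution can reach $c\varepsilon\sqrt T$. Thus (3.1) alone gives no time-uniform $W_2$ bound without (LS), and the dissipation property (3.2) is essential.

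### 5.2. Examples

**A convex potential.** For $V=\sqrt{1+|x|^2}$, condition (P) holds [2] and (G) fails. The $W_1$ error is linear by Theorem 4.1, whereas $\mathcal E(\varepsilon)=\infty$ for regular data.

**A potential with bounded Hessian and error $\asymp\varepsilon\Lambda^{1/2}$.** The first measure satisfying (T) but not (LS) was found in [8]. We need a semiconvex example, and verify it by the contraction method of [11].

Let $d=D=1$, and let $V_0$ be even with $V_0'(x)=\operatorname{dist}(x,\{0,1,2,4,8,\dots\})$ for $x\ge0$. Let $V$ be its convolution with an even mollifier supported in $[-1,1]$. Then $|V''|$, $|V'-V_0'|$ and $|V-V_0|$ are at most $1$.

The oscillation of $V$ on $[2^k-1,2^k+1]$ is bounded in $k$. A fixed bump translated to this interval thus gives an element of $\mathcal N$ with bounded Fisher information. Its entropy tends to infinity with $k$, so (LS) fails.

For $x,h\ge0$, the interval $[x+h/2,x+h]$ contains an open subinterval of length $h/4$ without zeros of $V_0'$. Hence $V(x+h)-V(x)\ge h^2/64-2$. The tail $\bar F(x)=\int_x^\infty\rho_*$ therefore satisfies
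$$\bar F(x)\le C\rho_*(x),\qquad\bar F(x+h)\le e^{2-h^2/64}\bar F(x).$$
Let $S$ be the odd increasing map with $\bar F(S(u))=\frac12e^{-u}$ for $u\ge0$. It pushes the Laplace distribution to $\rho_*$. The two tail bounds give
$$|S(u)-S(u')|^2\le C\min(|u-u'|^2,|u-u'|).$$
The Laplace distribution satisfies a Poincaré inequality. Pushing (F3) forward by $S$ proves (T).

## 6. Discussion

For smooth semiconvex potentials, a Gaussian moment of $\rho_*$ is the exact condition for uniform-in-time $W_2$ convergence of the parametric method. The logarithmic Sobolev inequality is the exact condition for the linear rate, and without it at least a factor $\sqrt{\log(1/\varepsilon)}$ is lost.

We have not shown that the rates $\varepsilon\Lambda^{3/4}$ and $\varepsilon^{1/2}$ under (G) and (P) are optimal. Our constants depend on $\rho_0$ and may depend on the dimension. The lower bounds concern the worst model with given $\delta_0$, so a particular network architecture may do better. Time discretization is not treated.

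## Appendix A. Proof of Lemma 3.1

We first show that, for bounded Borel $\psi$,
$$\int\psi\,d\sigma_{s+u}\le\int\log P_ue^\psi\,d\sigma_s+\frac{\delta_0u}{4D}.\tag{A.1}$$
This inequality is preserved by adding constants to $\psi$, and by bounded convergence almost everywhere for $\sigma_{s+u}+\sigma_sP_u$. We may therefore assume that $e^\psi=1-g$ with $g\in C_c^\infty$ and $0\le g<1$.

On a large ball $B$, solve $(\partial_t+\mathcal L)z=0$ with zero boundary values and $z(s+u)=g$. Let $\chi$ be smooth and convex, vanish near $0$, and satisfy $0\le\chi(y)\le y$ for $y\geq 0$. Then $\varphi=\log(1-\chi(z))$ is $C^{1,2}$, has compact support in $B$, and satisfies
$$(\partial_t+\mathcal L)\varphi+D|\nabla\varphi|^2=-De^{-\varphi}\chi''(z)|\nabla z|^2\le0.$$
Test (3.1) with $\varphi$ and use $r\cdot\nabla\varphi-D|\nabla\varphi|^2\le|r|^2/(4D)$. Let $\chi$ tend to the identity and $B$ increase to $\mathbb R^d$. Then $z(s)\uparrow P_ug$, and (A.1) follows.

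(i) By (2.1), $\int\log P_ue^\psi d\sigma_s\le H(\sigma_s|\alpha)+\log\int e^\psi d(\alpha P_u)$. Insert this into (A.1) and take the supremum over $\psi$.

(ii) Put $A=4Due^{2Lu}$. By (2.3) and (F1), $A\log P_ue^{Q\varphi/A}\le P_u\varphi$. Then (A.1) gives
$$\int Q\varphi\,d\sigma_{s+u}-\int\varphi\,d(\sigma_sP_u)\le\delta_0u^2e^{2Lu}.$$
Kantorovich duality yields $W_2(\sigma_{s+u},\sigma_sP_u)\le ue^{Lu}\sqrt{\delta_0}$. Now use (2.2).

(iii) Apply (A.1) to $\psi/2$. Then use (2.4) with $q=2$, integrated against an optimal coupling of $\sigma_s$ and $\alpha$:
$$\int\psi\,d\sigma_{s+1}\le\int\log P_1e^\psi\,d\alpha+CW_2^2(\sigma_s,\alpha)+\frac{\delta_0}{2D}.$$
Jensen's inequality and (2.1) finish the proof.

(iv) With $q=(1+a)/a$, (2.4) reads $P_1g(x)\le(P_1g^q(y))^{1/q}e^{Ca|x-y|^2}$. Integrate against $\rho_0(dx)\rho_*(dy)$ and apply Hölder's inequality. For small $a$ this gives $\int g\,d\rho_1\le C\|g\|_q$. The claim follows by duality. ∎

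## Appendix B. Proof of Lemma 4.4

We first prove
$$\|P_\tau g\|_{L^4(\rho_s)}\le\|g\|_{L^2(\rho_{s+\tau})}.\tag{B.1}$$
Hölder's inequality gives $\|f_s\|_{1/2}\ge\|f_s\|_2^{-2}\ge\frac12$. The reverse inequality in (F6), with exponents $\frac12$ and $-2$, then gives $\|1/f_{s+\tau}\|_2\le2$.

Write $g=k+\varphi$, where $k$ is constant and $\int\varphi\,d\rho_{s+\tau}=0$. Put $b=\|\varphi\|_{L^2(\rho_{s+\tau})}$. By Hölder's inequality, $\|\varphi\|_{4/3}\le\sqrt2\,b$. Apply (F6) from $L^{4/3}$ to $L^2$, then the spectral gap, and then (F6) from $L^2$ to $L^8$. This gives
$$\Big\|P_\tau\varphi-\int\varphi\,d\rho_*\Big\|_8\le\sqrt{21}\,e^{-\mu\tau}\|\varphi\|_{4/3}.$$
The function $P_\tau\varphi$ has mean zero under $\rho_s$, and $\|\cdot\|_{L^4(\rho_s)}\le2^{1/8}\|\cdot\|_8$. Therefore
$$y:=\|P_\tau\varphi\|_{L^4(\rho_s)}\le2^{9/8}\sqrt{42}\,e^{-4}b\le b/2.$$
Expanding as in Glimm's argument [10], we obtain
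$$\int(P_\tau g)^4d\rho_s\le k^4+6k^2y^2+4|k|y^3+y^4\le k^4+8k^2y^2+3y^4\le(k^2+b^2)^2.$$
This is (B.1).

Apply (A.1) to $\psi/2$, then (2.1), and then (B.1):
$$\int\psi\,d\sigma_{s+\tau}-\frac{\delta_0\tau}{2D}\le\frac12\int\log(P_\tau e^{\psi/2})^4d\sigma_s\le\frac12H(\sigma_s|\rho_s)+\log\int e^\psi d\rho_{s+\tau}.$$
This proves the first inequality of the lemma.

For the second, we pass from hypercontractivity to entropy contraction as in [1], and decompose the entropy as in [16, 18]. Interpolate (B.1) with the contraction $L^1(\rho_{s+\tau})\to L^1(\rho_s)$. This gives a contraction $L^{q_0}\to L^q$ with $1/q_0=1-z/2$ and $1/q=1-3z/4$, for $0\le z\le1$. For positive $g$ with $\log g$ bounded, differentiation at $z=0$ yields
$$\operatorname{Ent}_{\rho_s}(P_\tau g)\le\tfrac23\operatorname{Ent}_{\rho_{s+\tau}}(g).$$
Integrating (2.3) against $\rho_s$ now gives
$$\operatorname{Ent}_{\rho_{s+\tau}}(g)\le3D\tau e^{2L\tau}\int\frac{|\nabla g|^2}g\,d\rho_{s+\tau}.$$
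The conclusion follows from (F1). ∎
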